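# Reactive Contextual Caching with Drifting Popularity Profiles: Upper and Lower Bounds on the Hit Rate Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**—A reactive edge server can store a file only when the file is requested, and it must learn from the same requests what is worth storing. Liu, Derakhshani and Lambotharan argued that its cache hit rate (CHR) converges to the optimum, at an unspecified rate, when popularity is Lipschitz in the context of a request. We determine how the attainable CHR depends on time variation. The popularity profile may be replaced at known times, every $\phi$ requests, and may drift by a total of $V$ in between. The relation between context and popularity may also drift. For $N$ requests, cache size $M$ and a known bounded context space, we give a scheme whose expected CHR is within
$$O\Big(\min\Big\{\tfrac M\phi+\sqrt{\tfrac{MV}N}+\varepsilon_c,\ \sqrt{\tfrac M\phi}+\big(\tfrac{MV}N\big)^{1/3}\Big\}\Big)$$
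of that of the $M$ currently most popular files. Here $\varepsilon_c$ is a learning rate defined through the packing numbers of the context space. The scheme observes no popularities and knows neither the Lipschitz constant nor the drift budgets. If the context space has $2M$ suitably separated points, this bound, capped at one, is minimax optimal up to a universal constant over libraries of arbitrary size.

**Index Terms**—Content caching, context-aware learning, time-varying popularity, minimax regret

## I. INTRODUCTION

Edge caching reduces delay and backhaul traffic when the stored files are the ones in demand. An edge server, however, sees few requests per file, and demand changes while the server is counting them. Context information, such as the recent request history of a file, lets it pool observations across files and over time.

Liu, Derakhshani and Lambotharan [1] cluster contexts incrementally and admit a requested file when its estimated popularity exceeds the smallest one in the cache. Their Theorem 1 states that the resulting cache hit rate (CHR) converges to the optimal CHR. Its proof divides time into periods of $\phi$ requests, each with one popularity vector. It compares the scheme with $Q(M)-2M/\phi$, where $Q(M)$ is the total popularity of the best $M$ files.

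That analysis leaves several questions open. Its error is $O(N^{\mu-1})$ for an unspecified $\mu<1$, and it treats the numbers averaged by the learner as true popularities. It accounts neither for drift inside a period nor for a change in what a context means. It also gives no lower bound. This paper addresses these points.

### A. Related Works

The closest analyses are [1] and those of Li *et al.* [2], [3], from which the comparison by periods originates. They give sublinear bounds under a smoothness assumption that does not change with time. Müller *et al.* [4] obtain sublinear regret for proactive caching with user contexts.

Without contexts, the least frequently used rule has constant, gap-dependent regret for i.i.d. requests [5]. For arbitrary requests, the regret against the best fixed cache has order $\sqrt{MN}$ [6], [7]. Changing popularity is studied through learning-theoretic bounds in [8] and through dynamic regret in [9]. Recent work treats continuous query spaces with a fixed comparator [10], and next-arrival predictions with known static rates [11]. To our knowledge, the minimax loss of a reactive cache that learns from contexts under drift has not been determined.

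Several of our ingredients are borrowed. Covering contexts by balls online, and the exponent $1/(d+2)$ in dimension $d$, appear in [12]. Variation budgets, restarts and the cube-root rate are due to [13], and the exponent $1/(d+3)$ arises for drifting contextual bandits in [14]. Overweighting recent samples to limit the propagation of errors follows [15], and matching potentials are classical for server problems [16]. We combine schemes by the shrinking dartboard method [17], and one lower bound uses Assouad's method [18].

### B. Contributions

The results assume a Lipschitz condition with a drift allowance and a budget on popularity drift (Assumptions 1 and 2).

- We design a variant of the reactive scheme of [1] that learns from repeated requests alone. When suitably tuned, it attains the benchmark $Q(M)-2M/\phi$ up to an explicit error under both kinds of drift (Theorem 1). The main tool is a bound for score-based replacement that holds for arbitrary forecasts (Lemma 2).
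- We remove the need to know the Lipschitz constant and the drift budgets, losing only a constant factor (Theorem 2).
- We prove a matching lower bound for every bounded context space with $2M$ suitably separated points (Theorem 3). The two bounds differ by a universal constant, with no logarithms and no dependence on dimension or library size.
- For such spaces, the worst-case gap to $Q(M)$ can be made to vanish exactly when $M/\phi\to0$ and $MV/N\to0$. Once contexts are learned, they reduce the cost of drift from a cube root to a square root.

Section II gives the model, and Sections III and IV give the algorithms. Section V contains the analysis, Section VI works out special cases, and Section VII concludes.

## II. SYSTEM MODEL

### A. Requests and Contexts

A server stores at most $M$ files from a finite library of equal-sized files. Request $n\in\{1,\dots,N\}$ reveals a file $f_n$ and a context $\nu_n$ in a bounded metric space $(\mathcal V,\operatorname{dist})$. Nothing else is observed.

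The requests are adapted to a filtration $(\mathcal G_n)$. The popularity profile is
$$p_n(f)=\Pr(f_n=f\mid\mathcal G_{n-1}),$$
and $q_n=p_n(f_n)$ is the popularity of the requested file. Profiles and contexts may thus depend on earlier requests, as they do when contexts are request counts. Any random choices of the server are independent of $\mathcal G_N$.

Time is divided into *periods* of $\phi$ requests, where $\phi$ divides $N$. Changes of profile between periods are not charged to the drift budget. The choice $\phi=N$ allows no such free changes. The server knows $N$, $M$, $\phi$ and $\mathcal V$.

### B. Reactive Schemes and the Hit Rate Gap

Let $S_n$ be the cache just before request $n$. A scheme is *reactive* if $S_{n+1}\subseteq S_n\cup\{f_n\}$. The cache starts empty, which we represent by $M$ dummy files of popularity zero.

Write $p_n(S)=\sum_{f\in S}p_n(f)$ and $Q_n=\max_{|S|\le M}p_n(S)$. The CHR, the ideal CHR and the *gap* are
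$$H=\frac1N\sum_{n}\mathbf 1\{f_n\in S_n\},\qquad H^*=\frac1N\,\mathbb E\sum_nQ_n,\qquad G=H^*-\mathbb EH .$$
Thus $H^*$ is the average of $Q(M)$ in [1]. No causal scheme exceeds it in expectation, even one that knows $p_n$ and prefetches freely.

## III. CONTEXT-AWARE POPULARITY LEARNING

### A. Context Information Management

Let $K(r)$ be the largest size, possibly infinite, of a subset of $\mathcal V$ whose pairwise distances exceed $r$. This function is nonincreasing and right-continuous.

The learner has an accuracy parameter $\varepsilon\in(0,1]$ and an integer cluster budget $k$, with $M\le k\le N\varepsilon^2$. Set
$$r=\min\{r'\ge0:K(r')\le k\},\qquad T=\min\{\phi,\lfloor M/\varepsilon\rfloor\},\qquad L=k/\varepsilon^2 .$$

Each period is cut into *blocks* of $T$ requests, of which the last may be shorter. *Segment* $j$ is the union of the blocks whose first index lies in $((j-1)L,jL]$. Since $T\le L\le N$, there are at most $2N/L$ segments, each of length at most $2L$. Information about files is kept for one block, and information about contexts for one segment.

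### B. Incremental Clustering and Popularity Estimation

A file requested earlier in the current block carries a *label*, namely the cluster of its latest context. Each cluster estimates how often its labelled files are requested again. It keeps an exposure $X$ and a weighted count $Y$.

**Algorithm 1: Popularity learning at request $n$**

1. If a block starts, erase all labels. If a segment starts, also erase all clusters.
2. Before the request, define the forecast $\hat p_n(f)=\min\{1,Y/X\}$ from the cluster labelling $f$. Put $\hat p_n(f)=0$ if $f$ is unlabelled or $X=0$.
3. Observe $(f_n,\nu_n)$. For each cluster labelling $m\ge1$ files, let $y$ indicate whether $f_n$ is one of them, and update
$$\lambda\leftarrow\frac X{X+m},\qquad Y\leftarrow\lambda Y+(1+\lambda)y,\qquad X\leftarrow X+m .$$
4. If no center is within distance $r$ of $\nu_n$, open a cluster with center $\nu_n$ and $X=Y=0$. Label $f_n$ with the cluster whose center is nearest to $\nu_n$.

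The centers are more than $r$ apart, so a segment has at most $k$ clusters.

## IV. CACHING UPDATE ALGORITHMS

### A. Reactive Caching

As in [1], the file with the lowest score is evicted. We add resets and a decay step, which keeps an overrated file from holding its place after its requests stop.

**Algorithm 2: Reactive caching at request $n$**

1. If a block starts, set all scores $s(f)$ to zero. Obtain $\hat p_n$ from Algorithm 1.
2. For every $g\in S_n$, let $d_n(g)=(s(g)-\hat p_n(g))^+$ and set $s(g)\leftarrow s(g)(1-d_n(g))$.
3. Set $s(f_n)\leftarrow\hat p_n(f_n)$. If $f_n\notin S_n$ and its score exceeds the smallest cached score, replace a file of smallest score by $f_n$.

In the analysis, uncached files keep their last score.

### B. Frequency-Based Caching

When contexts are too hard to learn, we use the following scheme with parameter $\varepsilon\in(0,1]$. Cut each period into blocks of length $T'=\min\{\phi,\lfloor M/\varepsilon^2\rfloor\}$, the last possibly shorter. After $t=M,2M,4M,\dots$ requests of a block, take as the target the $M$ files requested most often in that block. Admit a target file when it is requested, evicting a file outside the target.

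### C. Tuning-Free Caching

Let $\varepsilon_i=2^i\sqrt{M/N}$. For each $i\ge0$ with $\varepsilon_i\le1$, *level* $i$ consists of the frequency-based scheme with parameter $\varepsilon_i$ and of Algorithm 2 with parameters $(\varepsilon_i,2^jM)$ for $0\le j\le2i$. Each of these $2i+2$ schemes has initial weight $4^{-i-1}$, so the total weight is at most one. If $M>N$, there are no levels and any scheme may be used.

**Algorithm 3: Tuning-free caching**

Put $\gamma=1/(2\sqrt{MN})$. Simulate all the schemes, and draw a leader in proportion to the weights. After request $n$:

1. If $f_n$ is in the leader's updated cache but not in the real cache, admit it and evict a file that the leader does not hold.
2. Multiply the weight of each scheme that missed by $1-\gamma$.
3. If the leader missed, then with probability $\gamma$ redraw the leader in proportion to the new weights.

## V. PERFORMANCE ANALYSIS

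We bound the forecast error, convert that bound into one on the gap, and then prove the lower bound.

### A. Learning Regret of File Popularity

**Assumption 1** (Lipschitz continuity with drift). *There are $\beta>0$ and deterministic $w_i\ge0$ with $\sum_iw_i\le W$ such that, almost surely, for all $n<n'$,*
$$|q_n-q_{n'}|\le\beta\operatorname{dist}(\nu_n,\nu_{n'})+\sum_{i=n}^{n'-1}w_i .$$

**Assumption 2** (Popularity drift). $\ \mathbb E\sum_{n<N,\ \phi\nmid n}\|p_{n+1}-p_n\|_1\le V$.

For $W=0$, Assumption 1 is the pathwise form of the assumption in [1]. Its form in expectation is treated in Section VI-A. An abrupt change at an unknown time adds at most $2$ to $V$.

Through Theorem 1, we suppose that both assumptions hold and that
$$K\Big(\frac{\varepsilon}{M\beta}\Big)\le k,\qquad k\Big(1+\frac{MW}\varepsilon\Big)\le N\varepsilon^2,\qquad MV\le N\varepsilon^2. \tag{1}$$

Let segment $j$ have length $N_j$, and let $W_j$ be the sum of the $w_i$ with both $i$ and $i+1$ in it. Put $\omega_j=\beta r+W_j$ and $\eta_j=2\omega_j+\varepsilon/M$. By (1), $M\beta r\le\varepsilon$ and $MLW\le\varepsilon N$. Hence
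$$\sum_jM\omega_jN_j\le3\varepsilon N,\qquad \sum_jM\eta_jN_j\le7\varepsilon N,\qquad TV\le \frac{MV}{\varepsilon}\le\varepsilon N. \tag{2}$$
We drop the index $j$ when working inside one segment.

For a block $I$, let $V_I=\sum_{n,n+1\in I}\|p_{n+1}-p_n\|_1$. Let $\theta_c$ be the value $q_n$ of the request that opened cluster $c$. It is positive almost surely. For a file labelled $c$ just before request $n$, define
$$\delta_n(f)=(|p_n(f)-\theta_c|-\omega)^+ .$$
At its latest request, this file had popularity within $\omega$ of $\theta_c$. That request lies in the same block, so
$$\sum_{f\text{ labelled}}\delta_n(f)\le V_I\qquad(n\in I). \tag{3}$$

**Lemma 1.** *Consider the $c$-th cluster opened in a segment. Just before request $n$, let it label $m_n$ files and have forecast $x_n$, and let $\delta_n$ be the sum of $\delta_n(f)$ over those files. Then, with all terms zero if the cluster is never opened,*
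$$\mathbb E\sum_nm_n(|x_n-\theta_c|-\omega)^+\le\mathbb E\Big[22\sqrt{(\theta_c+\omega)\textstyle\sum_nm_n}+18\sum_n\delta_n\Big].$$

*Proof:* Write $\theta=\theta_c$, and let $X_n,Y_n,\lambda_n,y_n$ be the values after request $n$. Nothing changes when $m_n=0$, so consider $m_n\ge1$. Then $\theta,m_n,X_n,\lambda_n$ are determined by $\mathcal G_{n-1}$.

Let $\mu_n=\mathbb E[y_n\mid\mathcal G_{n-1}]$, and let $\tilde\mu_n$ be the point of $[m_n(\theta-\omega),m_n(\theta+\omega)]$ nearest to it. Then $|\mu_n-\tilde\mu_n|\le\delta_n$. Starting from zero, define
$$\tilde Y_n=\lambda_n\tilde Y_{n-1}+(1+\lambda_n)\tilde\mu_n .$$
Since $\lambda_nX_{n-1}+(1+\lambda_n)m_n=X_n$, induction gives $|\tilde Y_n-\theta X_n|\le\omega X_n$. The difference $u_n=Y_n-\tilde Y_n$ satisfies
$$u_n=\lambda_nu_{n-1}+\xi_n+(1+\lambda_n)(\mu_n-\tilde\mu_n),\qquad \xi_n=(1+\lambda_n)(y_n-\mu_n).$$

Put $v_n=(\theta+\omega)X_n$, $h_n(u)=\sqrt{u^2+v_n}$ and $g_n=\sqrt{v_n}-\sqrt{v_{n-1}}$. The function $h_n$ is convex and 1-Lipschitz, with $h_n''\le v_n^{-1/2}$. Moreover,
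$$h_n\le h_{n-1}+g_n,\qquad (1-\lambda_n)\sqrt{v_n}=\frac{v_n-v_{n-1}}{\sqrt{v_n}}\le2g_n .$$
Convexity and $h_n(u)\ge|u|$ give
$$h_n(\lambda_nu)\le\lambda_nh_n(u)+(1-\lambda_n)\sqrt{v_n}\le h_{n-1}(u)-(1-\lambda_n)|u|+3g_n .$$

Conditionally on $\mathcal G_{n-1}$, the variable $\xi_n$ is centered, and both $|\xi_n|$ and $\xi_n^2$ have mean at most $4\mu_n$. Adding it to the argument therefore raises the mean of $h_n$ by at most $\mu_n\min\{4,2v_n^{-1/2}\}$. Since $\mu_n\le v_n-v_{n-1}+\delta_n$, this is at most $4g_n+4\delta_n$. The last term of $u_n$ adds at most $2\delta_n$. Thus
$$\mathbb E[h_n(u_n)\mid\mathcal G_{n-1}]\le h_{n-1}(u_{n-1})-\frac{m_n}{X_n}|u_{n-1}|+7g_n+6\delta_n .$$
The potential starts at zero and is nonnegative. Writing $v$ for the final value of $v_n$, we obtain
$$\mathbb E\sum_n\frac{m_n}{X_n}|u_{n-1}|\le\mathbb E\Big[7\sqrt v+6\sum_n\delta_n\Big]. \tag{4}$$

Each request labels one file, so $m_n\le m_{n-1}+1$. The first request with $m_n\ge1$ therefore has $m_n=1$ and $x_n=0$, and it contributes at most $\theta\le\sqrt v$. At later ones $X_n\le3X_{n-1}$, and so
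$$(|x_n-\theta|-\omega)^+\le\frac{|u_{n-1}|}{X_{n-1}}\le\frac{3|u_{n-1}|}{X_n}.$$
The claim follows from (4). ∎

Define the forecast error beyond the tolerance $\eta$ by
$$e_n=\sum_{f\text{ labelled}}(|\hat p_n(f)-p_n(f)|-\eta)^+ .$$

**Proposition 1.** *Under Assumptions 1 and 2 and condition (1), $\mathbb E\sum_{n=1}^Ne_n\le129\,\varepsilon N$.*

*Proof:* Fix segment $j$, and let $\Delta_j$ be the sum of all $\delta_n(f)$ in it. Since $\eta\ge2\omega$, a file labelled $c$ contributes at most $(|\hat p_n(f)-\theta_c|-\omega)^++\delta_n(f)$ to $e_n$.

Such a file also satisfies $\theta_c+\omega\le p_n(f)+2\omega+\delta_n(f)$, and at most $T$ files are labelled at once. The quantities under the square root in Lemma 1 therefore sum, over the clusters, to at most
$$Z=N_j(1+2\omega T)+\Delta_j .$$
By Cauchy–Schwarz, their square roots sum to at most $\sqrt{kZ}\le(k/\varepsilon+\varepsilon Z)/2$. Using $\varepsilon T\le M$ and $\varepsilon\le1$, the expected error in the segment is at most
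$$11k/\varepsilon+11\varepsilon N_j+22M\omega_jN_j+30\,\mathbb E\Delta_j .$$
There are at most $2N\varepsilon^2/k$ segments, and (3) gives $\sum_j\mathbb E\Delta_j\le TV$. By (2), the total is at most $(22+11+66+30)\varepsilon N$. ∎

### B. Learning Regret of CHR

A reactive cache cannot undo an eviction until the file is requested again, so a brief forecast error can have a lasting effect. The next lemma shows that the total effect is still linear in the error.

**Lemma 2.** *Fix a block $I$ and $\eta>0$. Run Algorithm 2 with any $\mathcal G_{n-1}$-measurable forecasts $\hat p_n(f)\in[0,1]$ that vanish on unlabelled files. Write $\langle z\rangle=\mathbb E\sum_{n\in I}z_n$ and $\Lambda=M\eta|I|+\langle e\rangle$. Then*
$$\langle Q-p(S)\rangle\le2M+(2T+4/\eta)\,\mathbb EV_I+12\Lambda .$$

*Proof:* For $a,b\ge0$, let $\Gamma(a,b)=(1-b/a)^+$, with $\Gamma(0,b)=0$. This function is nonincreasing in $b$ and satisfies
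$$\Gamma(a,c)\le\Gamma(a,b)+\Gamma(b,c). \tag{5}$$
Indeed, (5) is immediate if $ab=0$. Otherwise it follows from $\min\{1,c/a\}\ge\min\{1,b/a\}\min\{1,c/b\}$. For $p\ge0$, the definition and (5) give
$$p\,\Gamma(p,b)=(p-b)^+,\qquad p\,\Gamma(a,b)\le(a-p)^++(p-b)^+. \tag{6}$$
If the decay step changes the score of $g$ from $s$ to $s'$, then $\Gamma(s,s')=d_n(g)$.

Let $\bar p$ be the first profile of the block, and let $A$ be a set of $M$ files maximizing $\bar p(A)$. Let $s_n$ denote the scores just before the decay step. Potentials after the last request of the block are evaluated before the reset, with the profile unchanged. Suppressing $n$, define
$$O=\Big\langle\sum_{g\in S}(s(g)-p(g))^+\Big\rangle,\quad U=\Big\langle\sum_{f\in A}(p(f)-s(f))^+\Big\rangle,\quad D=\Big\langle\sum_{g\in S}d(g)\Big\rangle .$$

The sum of $(p_n-\hat p_n)^+$ over at most $M$ labelled files is at most $M\eta+e_n$. Unlabelled files have score zero. With (6), these facts give
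$$D\le O+\Lambda,\qquad \Big\langle\sum_{g\in S}p(g)\,\Gamma(s(g),\hat p(g))\Big\rangle\le O+\Lambda. \tag{7}$$

*Step 1: overrated cached files.* Let $a_n=p_n+\eta$ and
$$\Psi_n=\sum_{g\in S_n}\ln^+\frac{s_n(g)}{a_n(g)} .$$
Decay lowers each term by at least $(s-a)^+-(\hat p-a)^+$. This is trivial when $s\le\max\{a,\hat p\}$. Otherwise, since $s\le1$, the decrease is
$$\ln\frac s{\max\{a,s'\}}\ge\min\Big\{\frac{s-a}s,\ s-\hat p\Big\}\ge s-\max\{a,\hat p\}.$$

Rescoring and admission raise $\Psi$ by at most $\ln^+(\hat p_n(f_n)/a_n(f_n))$. The conditional mean of this is at most $\sum_f(\hat p_n(f)-a_n(f))^+\le e_n$. Replacing $a_n$ by $a_{n+1}$ raises $\Psi$ by at most $\|p_{n+1}-p_n\|_1/\eta$. Since $\Psi$ starts at zero and is nonnegative,
$$O\le M\eta|I|+2\langle e\rangle+\mathbb EV_I/\eta\le2\Lambda+\mathbb EV_I/\eta. \tag{8}$$

*Step 2: underrated files of $A$.* For $f\in A$, put $\chi_n=\Gamma(\bar p(f),s_n(f))\in[0,1]$. Taking $d_n(f)=0$ for $f\notin S_n$, inequality (5) gives
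$$\chi_{n+1}\le\chi_n+d_n(f)+\mathbf 1\{f_n=f\}\big(\Gamma(\bar p(f),\hat p_n(f))-\chi_n\big).$$
Take expectations, sum over the block and apply (6). Omitting the argument $f$, we get
$$\langle p\chi\rangle\le1+\langle d\rangle+\langle(\bar p-p)^+\rangle+\langle(p-\hat p)^+\rangle .$$

The times at which $f$ is unlabelled contribute at most one to the last term, because their contribution equals the probability that $f$ is requested in $I$. Also, (5) and (6) give $(p-s)^+\le(p-\bar p)^++p\chi$. Summing over $f\in A$ and using $\|p_n-\bar p\|_1\le V_I$ yields
$$U\le2M+D+\Lambda+T\,\mathbb EV_I. \tag{9}$$

*Step 3: matching $A$ to the cache.* Let
$$\Phi_n=\min_\pi\sum_{f\in A}\Gamma\big(s_n(f),s_n(\pi f)\big),$$
where $\pi$ ranges over bijections from $A$ to $S_n$. Some minimizer $\pi_n$ fixes every file of $A\cap S_n$. Indeed, by (5), replacing $f'\mapsto f$ and $f\mapsto g$ with $f\mapsto f$ and $f'\mapsto g$ does not increase the sum. Choose such a $\pi_n$ by a fixed rule, so that it is $\mathcal G_{n-1}$-measurable. We claim that
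$$\begin{aligned}\Phi_{n+1}\le\Phi_n+\sum_{g\in S_n}d_n(g)&+\mathbf 1\{f_n\in S_n\}\,\Gamma(s_n(f_n),\hat p_n(f_n))\\&-\mathbf 1\{f_n\in A\}\,\Gamma(s_n(f_n),s_n(\pi_nf_n)).\end{aligned} \tag{10}$$

Fixed points of $\pi_n$ cost zero whatever their scores. Every other pair joins an uncached file to a file $g\in S_n\setminus A$. By (5), decay raises the cost of this pair by at most $d_n(g)$. If $g$ is requested, its cost rises instead by at most $\Gamma(s_n(g),\hat p_n(g))$. This proves (10) when $f_n\in S_n$.

If $f_n\notin S_n$, then $S_{n+1}$ holds the $M$ highest updated scores in $S_n\cup\{f_n\}$. Hence a matching of $A$ to any $M$ of these files bounds $\Phi_{n+1}$ from above. For $f_n\notin A$, keep $\pi_n$. For $f_n\in A$, match $f_n$ to itself and keep the other pairs, which removes the term of $f_n$. This proves (10).

Since $\Phi$ starts at zero and is nonnegative, (7) and (10) give
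$$P:=\Big\langle\sum_{f\in A}p(f)\,\Gamma(s(f),s(\pi f))\Big\rangle\le D+O+\Lambda. \tag{11}$$

*Step 4: conclusion.* For $f\in A$ and $g=\pi_nf$, (5) and (6) give
$$p(f)-p(g)\le(p(f)-s(f))^++p(f)\,\Gamma(s(f),s(g))+(s(g)-p(g))^+ .$$
Moreover, $Q_n-p_n(A)\le\|p_n-\bar p\|_1\le V_I$. By (7), (9) and (11),
$$\langle Q-p(S)\rangle\le T\,\mathbb EV_I+U+P+O\le2M+2T\,\mathbb EV_I+4O+4\Lambda .$$
Substituting (8) finishes the proof. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1]$ and the integer $k\ge M$ satisfy (1). Then Algorithm 2 achieves*
$$\mathbb EH\ge H^*-\frac{2M}\phi-1700\,\varepsilon .$$

*Proof:* Either $T=\phi$ or $T\ge M/(2\varepsilon)$, so there are at most $N/\phi+2\varepsilon N/M$ blocks. Apply Lemma 2 to each, with the tolerance $\eta_j\ge\varepsilon/M$ of its segment. By (2) and Proposition 1,
$$NG\le\frac{2MN}\phi+\big(4+2+4+12(7+129)\big)\varepsilon N .\qquad∎$$

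Define the *critical accuracy*
$$\varepsilon_c=\min\Big\{\varepsilon>0:\ \max\Big\{M,K\Big(\frac\varepsilon{M\beta}\Big)\Big\}\Big(1+\frac{MW}\varepsilon\Big)\le N\varepsilon^2\Big\}. \tag{12}$$
The minimum exists because $\mathcal V$ is bounded and $K$ is right-continuous. It is at least $\sqrt{M/N}$. Put
$$R_1=\frac M\phi+\sqrt{\frac{MV}N}+\varepsilon_c,\qquad R_2=\sqrt{\frac M\phi}+\Big(\frac{MV}N\Big)^{1/3}.$$

The next lemma collects two standard estimates, which are proved in the Appendix.

**Lemma 3.** *(a) If Assumption 2 holds and $MV\le N\varepsilon^3$, the frequency-based scheme has $G\le20\sqrt{M/\phi}+30\varepsilon$.*

*(b) The gap of Algorithm 3 exceeds that of any scheme of level $i$ by at most $4\varepsilon_i$.*

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 3, which does not use $\beta$, $V$ or $W$, satisfies*
$$G\le\min\Big\{\frac{2M}\phi+7000\max\Big\{\varepsilon_c,\sqrt{\frac{MV}N}\Big\},\ 70R_2\Big\}.$$

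*Proof:* Let $\varepsilon^*=\max\{\varepsilon_c,\sqrt{MV/N}\}$, and take the least $i$ with $\varepsilon_i\ge2\varepsilon^*$. Then $\varepsilon_i<4\varepsilon^*$. If $\varepsilon_i>1$, the first bound is trivial.

Otherwise, let $k$ be the least number of the form $2^jM$, $j\ge0$, that is at least $K(\varepsilon_c/(M\beta))$. By (12),
$$k(1+MW/\varepsilon_i)\le2N\varepsilon_c^2\le N\varepsilon_i^2=4^iM .$$
Thus $(\varepsilon_i,k)$ belongs to level $i$ and satisfies (1). Theorem 1 and Lemma 3(b) give $G\le2M/\phi+1704\varepsilon_i$, which proves the first bound.

For the second bound, take the least $i\ge0$ with $\varepsilon_i\ge(MV/N)^{1/3}$. Then $\varepsilon_i\le\sqrt{M/\phi}+2(MV/N)^{1/3}$. If $\varepsilon_i>1$, the bound is trivial. Otherwise Lemma 3 gives $G\le20\sqrt{M/\phi}+34\varepsilon_i\le70R_2$. ∎

### C. Lower Bound on the Gap

Let $G^*$ be the infimum, over randomized reactive schemes that know all parameters, of the worst-case gap. The worst case is over all finite libraries and all request processes satisfying Assumptions 1 and 2.

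A lower bound needs enough distinguishable contexts. We assume that
$$K\Big(\frac1{2M\beta}\Big)\ge2M. \tag{13}$$
For example, (13) holds for every $M$ when $\mathcal V=[0,1]^d$ and $\beta\ge1$.

**Lemma 4.** *Under (13), $G^*\ge\frac1{16}\min\{1,M/\phi\}$ and $G^*\ge\frac1{32}\min\{1,\sqrt{MV/N}\}$.*

*Proof:* Fix an integer $\ell\ge1$, and put $a=1/(2\max\{\ell,M\})$. Take $F\ge4M$ files, with $F$ so large that $b=(1-Ma)/(F-M)\le a/2$.

For each epoch of $\ell$ requests, independently draw a uniformly random set of $M$ *hot* files. Hot files have popularity $a$, and the others have popularity $b$. Give the two kinds of files two contexts more than $1/(2M\beta)$ apart. Assumption 1 then holds with all $w_i=0$.

At the start of an epoch, the cache holds at most $M^2/F\le M/4$ hot files in expectation. The expected number of hot requests in the epoch is at most $\ell Ma\le M/2$. At every request, a reactive cache therefore lacks at least $M/4$ hot files in expectation. Hence
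$$G\ge(a-b)M/4\ge\tfrac1{16}\min\{1,M/\ell\}.$$

The choice $\ell=\phi$ uses no drift and gives the first claim. For $V>0$, choose $\ell=\lceil\sqrt{MN/V}\rceil$. The total drift is at most $(N/\ell)\,2Ma\le MN/\ell^2\le V$. Either $\ell=1$ or $\ell\le2\sqrt{MN/V}$, which gives the second claim. ∎

This proof remains valid if $p_n$ is revealed together with request $n$. These two terms are therefore the cost of reactive admission itself.

**Lemma 5.** *Under (13), $G^*\ge\frac1{192}\min\{1,\varepsilon_c,R_2\}$.*

*Proof:* Put $\varepsilon=\frac12\min\{1,\varepsilon_c\}$ and
$$\delta=\frac1{24}\min\Big\{\varepsilon,\ \max\Big\{\sqrt{M/\phi},\,(MV/N)^{1/3}\Big\}\Big\},\qquad \ell_0=\frac M{16\delta^2}.$$
If $24\delta\le\sqrt{M/\phi}$, then $\ell_0\ge\phi$, and we set $\ell=\phi\lfloor\ell_0/\phi\rfloor$. Otherwise $24\delta\le(MV/N)^{1/3}$, and we set $\ell=\lfloor\ell_0\rfloor$. In both cases $\ell_0/2\le\ell\le\ell_0$.

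Take $2M$ files in $M$ pairs. In each epoch of $\ell$ requests, every pair receives an independent uniform sign $\sigma$, and its two files have popularities $(1\pm\sigma\delta)/(2M)$. In the first case the profile changes only between periods. In the second, the total drift is at most $2\delta N/\ell\le64\delta^3N/M\le V$. Thus Assumption 2 holds.

*Contexts.* Let $r=\varepsilon/(M\beta)$. By (13), $K(r)\ge2M$. Since $\varepsilon<\varepsilon_c$, it follows that $K(r)(1+MW/\varepsilon)>N\varepsilon^2$. Choose a finite set of $K\ge2M$ points, with pairwise distances exceeding $r$, such that $K(1+MW/\varepsilon)>N\varepsilon^2$.

From this set form $z=\lfloor K/(2M)\rfloor\ge K/(4M)$ disjoint families of $2M$ points. The epochs use the families cyclically, with one point per file, independently of the signs. Set $w_i=\delta/M$ at each boundary between cycles, and $w_i=0$ elsewhere. The number of these boundaries is at most
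$$\frac N{\ell z}\le\frac{128\delta^2N}K<\frac14\Big(1+\frac{MW}\varepsilon\Big).$$
If this number is nonzero, then $MW/\varepsilon>3$, so the number is at most $MW/\varepsilon$. Hence $\sum_iw_i\le W$.

Any two popularities differ by at most $\delta/M\le\beta r$. Within a cycle, equal contexts have equal popularities. Requests in different cycles are separated by some $w_i=\delta/M$. Thus Assumption 1 holds.

*Testing.* Call a file *misplaced* if it is the more popular file of its pair and is uncached, or the less popular one and is cached. As at most $M$ files are cached, $Q_n-p_n(S_n)$ is at least $\delta/(2M)$ times the number of misplaced files.

Fix $n$, a pair, and all signs except the current sign of that pair. The two resulting laws of the observations before request $n$ have Kullback–Leibler divergence at most
$$\ell\,\frac\delta M\ln\frac{1+\delta}{1-\delta}\le\frac{3\ell\delta^2}M\le\frac3{16}.$$
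By Pinsker's inequality, their total variation distance is below $1/2$. Each file of the pair is therefore misplaced with probability at least $1/4$. Consequently $G\ge\delta/4\ge\min\{1,\varepsilon_c,R_2\}/192$. ∎

**Theorem 3.** *For every bounded metric space $\mathcal V$ and all $N,M,\phi,\beta,V,W$ with $\phi\mid N$ that satisfy (13),*
$$\frac1{240}\min\{1,R_1,R_2\}\ \le\ G^*\ \le\ 7000\min\{1,R_1,R_2\}.$$
*Algorithm 3 attains the upper bound without knowing $\beta$, $V$ or $W$.*

*Proof:* The upper bound follows from Theorem 2 and $G\le1$. For the lower bound,
$$\min\{1,R_1,R_2\}\le\min\{1,M/\phi\}+\min\{1,\sqrt{MV/N}\}+\min\{1,\varepsilon_c,R_2\}.$$
By Lemmas 4 and 5, the right side is at most $(16+32+192)G^*$. ∎

### D. Time Complexity

Once the radius $r$ is fixed, Algorithms 1 and 2 use $O(k)$ distance evaluations and arithmetic operations per request. They store $O(k+T)$ records. Algorithm 3 simulates $O(\log^2N)$ schemes. None of these quantities depends on the library size.

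## VI. SPECIAL CASES

### A. Euclidean Contexts

Let $\mathcal V=[0,1]^d$ and $\beta\ge1$. For $r\le1$, the number $K(r)$ lies between $r^{-d}$ and $C_dr^{-d}$. Up to factors depending only on $d$, (12) gives
$$\min\{1,\varepsilon_c\}\asymp\min\Big\{1,\ \Big(\frac{(M\beta)^d}N\Big)^{\frac1{d+2}}+\Big(\frac{(M\beta)^dMW}N\Big)^{\frac1{d+3}}\Big\}.$$
The setting analyzed in [1] is $V=W=0$. For fixed $M$ and $\beta$, Theorem 2 then reads
$$\mathbb EH\ge H^*-2M/\phi-O(N^{-1/(d+2)}). \tag{14}$$
By Lemma 4, a term of order $M/\phi$ is unavoidable for $\phi\ge M$.

Suppose instead that $V=0$, the contexts are deterministic, and only $\mathbb E|q_n-q_{n'}|\le\beta\|\nu_n-\nu_{n'}\|$ is assumed, as written in [1]. Run the analysis with $W=0$ and $\omega=0$. Each request supplies a label for at most $T$ steps, so now $\sum_j\mathbb E\Delta_j\le T\beta rN$. This is at most $\varepsilon N$ if $K(\varepsilon/(\phi\beta))\le k$. Theorem 1 therefore holds with this condition in place of the first one in (1). For fixed $M$, $\beta$ and $\phi$, Algorithm 2 again attains (14).

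### B. When Convergence Is Possible

Along any sequence of parameters satisfying (13), Theorem 3 gives
$$G^*\to0\quad\Longleftrightarrow\quad M/\phi\to0\ \text{ and }\ MV/N\to0 .$$

Contexts affect the speed of this convergence. Under (13), schemes that ignore them have minimax gap of order $\min\{1,R_2\}$. The upper bound follows from Lemma 3(a). For the lower bound, repeat the proof of Lemma 5 with $\varepsilon=1/2$, giving the more and less popular files the two contexts of Lemma 4.

For example, fix a compact $\mathcal V$ satisfying (13). Take $W=0$, $\phi=N$ and steady drift $V=vN$, with $0<Mv\le1$. Then $\varepsilon_c\to0$ as $N\to\infty$. The long-run minimax gap has order $(Mv)^{1/2}$ with contexts and $(Mv)^{1/3}$ without them.

### C. Unknown Period

If $\phi$ is unknown, include in Algorithm 3 the schemes for every divisor $\phi'$ of $N$, with their weights divided by $\phi'(\phi'+1)$. By (15) below, the bounds of Theorem 2 grow by at most $4\sqrt{M/N}\ln(\phi+1)$.

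## VII. CONCLUSION

We replaced the convergence statement of [1] by finite-horizon bounds that allow both the popularities and their relation to contexts to drift. For context spaces satisfying (13), the bounds determine the minimax gap up to a universal constant, and one scheme attains it without knowing the smoothness or the drift. The constants have not been optimized, and no simulations are reported. Abrupt changes at irregular, unknown times are charged to $V$ here. The sharp dependence on their number remains open.

## APPENDIX

*Proof of Lemma 3(a):* Fix a block $I$ and a target $Z$ chosen after $t\ge M$ of its requests. Let $\hat q$ be the empirical distribution of those requests, and let $\bar q$ be the average of their profiles. Orthogonality of martingale differences gives $\mathbb E\|\hat q-\bar q\|_2^2\le1/t$. Since $Z$ maximizes $\hat q(Z)$, every $n\in I$ satisfies
$$Q_n-p_n(Z)\le\|p_n-\bar q\|_1+\sqrt{2M}\,\|\hat q-\bar q\|_2 ,$$
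and the first term is at most $V_I$.

The target is used for at most $t$ requests, during which at most $M$ requests for target files are missed. Apart from drift, this stage costs at most $M+\sqrt{2Mt}\le(1+\sqrt2)\sqrt{Mt}$ in expectation. The requests before the first target cost at most $\min\{M,T'\}\le\sqrt{MT'}$.

Summing over $t=M,2M,\dots$ below $T'$ bounds the cost of the block by $10\sqrt{MT'}+T'\,\mathbb EV_I$. There are at most $2N/T'$ blocks, so
$$G\le20\sqrt{M/T'}+T'V/N\le20\sqrt{M/\phi}+(20\sqrt2+1)\varepsilon .\qquad∎$$

*Proof of Lemma 3(b):* We follow [17]. Condition on the requests and contexts, which fixes all simulated caches. Let $B_n$ be the total weight before request $n$, and let $P_n$ be the normalized weights.

The leader has law $P_n$, by induction. Indeed, the probability that scheme $j$ is the leader and no redraw occurs is $P_{n+1}(j)B_{n+1}/B_n$, and a redraw contributes $P_{n+1}(j)(1-B_{n+1}/B_n)$.

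If $l_n$ is the leader's miss probability, then $B_{n+1}=B_n(1-\gamma l_n)$. A scheme with initial weight $\alpha$ and $m$ misses therefore satisfies $\alpha(1-\gamma)^m\le\exp(-\gamma\sum_nl_n)$. Since $-\ln(1-\gamma)\le\gamma+\gamma^2$ for $\gamma\le1/2$,
$$\sum_nl_n\le m+\gamma N+\gamma^{-1}\ln(1/\alpha).$$

Now count the files held by the leader but not by the real cache. This count starts at zero and rises only at a redraw, by at most $M$. It falls whenever the leader hits and the real cache misses. The expected number of such extra misses is thus at most $\gamma MN$. Altogether, the excess gap is at most
$$\sqrt{M/N}\,\big(1+2\ln(1/\alpha)\big). \tag{15}$$
For $\alpha=4^{-i-1}$, this is at most $4\cdot2^i\sqrt{M/N}=4\varepsilon_i$. ∎
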